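# BALANCED BRANCHES: TIGHT COMPLEXITY BOUNDS FOR OPTIMAL SPARSE DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal sparse Decision Trees (DTs) are usually computed with Dynamic Programming (DP) and Branch & Bound (B&B), yet little is known about how much search they require. For $q$ features with $C$ categories, the complexity bound of the BRANCHES algorithm counts every branch up to a depth $B$, the optimal cost measured in splits. It therefore grows like $(C+1)^q$ once $B\ge q$. We remove the exponential dependence on $C$. With a simple rule for choosing which child to explore, BRANCHES performs at most $C\,2^{q+o(q)}$ branch evaluations when $B=o(q^2)$, and more generally $C\,r^{q+o(q)}$ when $B=o(q^r)$, whatever the dataset and the penalty. Its original rule can need $(C+1)^{q-o(q)}$ evaluations when $B=O(q)$. We also prove unconditional lower bounds for every algorithm that accesses the data through branch evaluations. For fixed $C$ and $B=\lfloor q^\alpha\rfloor$, with $\alpha>1$ not an integer, the optimal deterministic complexity is $\min\{C,\lceil\alpha\rceil\}^{q+o(q)}$.

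## 1 INTRODUCTION

A DT is interpretable only while it is small, which is why accuracy and size are optimised together. Such problems are NP-hard (Hyafil & Rivest, 1976), but DP and B&B methods solve many practical instances. Their time and memory depend mainly on the number of subproblems, or *branches*, that they evaluate.

The best general guarantee we know of is due to Chaouki, Read & Bifet (2024, Theorem 6). Let $T^*$ be an optimal DT for the penalty $\lambda$, with $\mathcal S(T^*)$ splits and accuracy $\mathcal H(T^*)$. They bound the number $\Gamma$ of branch evaluations of their algorithm BRANCHES by

$$\Gamma\le\sum_{h=0}^{\kappa}(q-h)\,C\binom qh\,C^h,\qquad \kappa=\min\{B-1,q\},\qquad B=\Big\lfloor \mathcal S(T^*)+\frac{1-\mathcal H(T^*)}{\lambda}\Big\rfloor. \tag{1}$$

The last factor, $C^h$, counts all assignments to a given set of $h$ features. We show that a well-scheduled search expands few of them. Our contributions are as follows:

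- For every way of scheduling children, $C^h$ can be replaced by $\min\{C^h,\binom{B-1}{h},1/\lambda\}$. This gives a bound linear in $C$.
- For a *balanced* rule, $C^h$ can be replaced by $2^{O(\sqrt B\log B)}$. Moreover, $\Gamma\le C\,r^{q+o(q)}$ whenever $B=o(q^r)$, for each fixed integer $r\ge2$.
- The rule matters. With the original rule, (1) is tight up to polynomial factors on instances where the balanced rule is exponentially faster.
- We prove matching lower bounds for all algorithms based on branch evaluations. For $2\le r<C$, the optimal base of the exponential rises from $r$ to $r+1$ when $B$ is of order $q^r$.

## 2 RELATED WORK

DL8 (Nijssen & Fromont, 2007) applies DP to the lattice of branches. DL8.5 (Aglin et al., 2020) and MurTree (Demirović et al., 2022) add pruning, while OSDT (Hu et al., 2019) and GOSDT (Lin et al., 2020) treat the penalised objective. Hu et al. (2019, Theorem E.2) bound their search by counting trees. BRANCHES is a form of AO* search (Martelli & Montanari, 1978), and (1) counts branches instead. Parameterised algorithms (Ordyniak & Szeider, 2021; Gahlawat & Zehavi, 2024) use further parameters, such as the Hamming distance between examples, which we leave unrestricted.

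Balancing effort between children is not a new idea. Blossom (Demirović et al., 2023) and the round-robin policy of Literati (Upadhya & Cohen, 2026) use it to improve anytime behaviour. Van der Linden et al. (2026) compare eighteen strategies empirically, including some that favour small lower bounds. The cheaper child of a split also drives the quasi-polynomial algorithms of Ehrenfeucht & Haussler (1989) and Beame & Pitassi (1996), whose outputs need not have minimum size. Our contribution is a worst-case analysis of balancing for exact optimisation, with matching lower bounds.

Several ingredients have precedents. Lemma 9 adapts the algebraic method by which Samei et al. (2012) bound concept classes with small teaching sets. Proposition 1 is the monotonicity behind MurTree's similarity bound, and the term $1/\lambda$ above is an elementary minimum-support count. The base instances for Theorem 6(a) and (c) use the standard encoding of Hitting Set (see Ordyniak & Szeider, 2021).

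## 3 PROBLEM FORMULATION

An instance consists of $n$ examples, with features in $\mathcal X=\{1,\dots,C\}^q$ and classes in $\{1,\dots,K\}$, and a penalty $0<\lambda\le1$.

### 3.1 BRANCHES

A *branch* $l$ is a conjunction of clauses $X^{(i)}=a$ on distinct features. We identify it with its indicator function on $\mathcal X$. Its *depth* is its number of clauses, and the root $\Omega$ has none. Splitting $l$ on an unused feature $i$ gives $C$ children, which form the set $\mathrm{Ch}(l,i)$ and are *siblings* for that split.

Let $n_k(l)$ be the number of examples of class $k$ in $l$, and let $n(l)=\sum_kn_k(l)$. *Evaluating* $l$ means obtaining these counts.

### 3.2 DECISION TREES

A sub-DT $T$ rooted in $l$ is obtained from $l$ by $\mathcal S(T)$ successive splits, and each leaf predicts its majority class. A DT is rooted in $\Omega$. We seek a DT maximising $\mathcal H(T)-\lambda\mathcal S(T)$.

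It is convenient to measure errors in units of $\lambda$. Define

$$e(l)=\frac{n(l)-\max_kn_k(l)}{\lambda n},\qquad c(l)=\min_{T\text{ rooted in }l}\Big\{\mathcal S(T)+\sum_{w\text{ leaf of }T}e(w)\Big\}.$$

The quantity in braces is the *cost* of $T$. The optimal DTs are those of cost $c(\Omega)$, and $B=\lfloor c(\Omega)\rfloor$. We call $B$ the *budget* of the instance. The Bellman equation reads

$$c(l)=\min\Big\{e(l),\ \min_i\Big(1+\sum_{w\in\mathrm{Ch}(l,i)}c(w)\Big)\Big\}. \tag{2}$$

**Proposition 1.** *If every clause of $l$ is a clause of $l'$, then $c(l')\le c(l)$.*

### 3.3 THE EVALUATION MODEL

An *evaluation algorithm* is given $q,C,K,n,\lambda$. It adaptively evaluates branches of its choice, of any depth, and may compute without restriction. Let $\Gamma^*(q,C,B)$ be the least worst-case number of evaluations of a deterministic such algorithm that returns an optimal DT on every instance of budget at most $B$.

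## 4 THE ALGORITHM: BALANCED BRANCHES

### 4.1 ESTIMATING THE OPTIMAL COSTS

BRANCHES maintains an optimistic value $\mathcal R(l)$ for each evaluated branch. We use the equivalent cost estimate $L(l)$, defined by $\mathcal R(l)=n(l)/n-\lambda L(l)$.

An unexpanded branch is *complete*, with $L(l)=e(l)$, if $e(l)\le1$ or if it has no unused feature. Otherwise it is incomplete and $L(l)=1$. This is the Purification Bound of Chaouki et al. (2024). An expanded branch has

$$L(l)=\min\Big\{e(l),\ \min_i\Big(1+\sum_{w\in\mathrm{Ch}(l,i)}L(w)\Big)\Big\}. \tag{3}$$

It is complete if the minimum is attained by $e(l)$, or by a split whose children are all complete.

### 4.2 THE SEARCH STRATEGY

Until $\Omega$ is complete, the algorithm repeats three steps.

- **Selection:** Start at $\Omega$. While the current branch is expanded, take a split attaining (3) and move to an incomplete child, chosen by a *scheduling rule*.
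- **Expansion:** Evaluate all children of the branch reached, under all splits, and memoise them.
- **Backpropagation:** Restore (3) and the completeness labels at this branch and all its expanded ancestors.

The last step is the standard AO* update and needs no evaluations. The pseudocode of Chaouki et al. (2024) updates only the selected path, but their proof of (1) treats the estimates as up to date. We analyse the version in which they are.

Their algorithm allows any scheduling rule. Their Appendix D.2 picks the incomplete child with the lowest $\mathcal R$, which we call the *original rule*. We propose the following instead.

> **Balanced rule.** Move to an incomplete child with the lowest $L$.

Ties are broken arbitrarily, and $B$ need not be known. To limit the bookkeeping, one may use the *rounded variant*, which rounds (3) down to an integer whenever $l$ is incomplete.

**Proposition 2.** *With or without rounding, $\min\{1,c(l)\}\le L(l)\le c(l)$. Complete branches have $L(l)=c(l)$ and incomplete ones have $L(l)\ge1$. The algorithm terminates with an optimal DT. Apart from evaluations, the rounded variant uses $O(Bq^2C)$ amortised arithmetic and memo operations per expansion.*

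## 5 THEORETICAL ANALYSIS

If $B=0$, nothing is expanded, so we assume $B\ge1$. Let $N_h$ be the largest number of expanded branches that use exactly the same set of $h$ features. As in (1), $\Gamma$ counts the evaluations made during expansions, so

$$\Gamma\le\sum_{h}(q-h)\,C\binom qh N_h. \tag{4}$$

Bound (1) amounts to $N_h\le C^h$ for $h\le\kappa$ and $N_h=0$ beyond. The next two theorems hold with or without rounding.

**Theorem 3** (Complexity under any rule). *We have $N_h=0$ for $h>\kappa$, and*

$$N_h\le\min\Big\{C^h,\ \binom{B-1}{h},\ \frac1\lambda\Big\}.$$

*In particular $\Gamma\le qC\binom{q+B-2}{B-1}$, which is at most $3CB\binom qB$ when $B^2\le q$.*

A problem-independent bound follows from $B\le e(\Omega)\le\frac{K-1}{K\lambda}$. Table 1 compares the closed form with (1).

Table 1: Bounds on $\Gamma$ for $B=5$, the largest budget when $K=2$ and $\lambda=0.1$.

| $C$ | Bound | $q=10$ | $q=15$ | $q=20$ |
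|---|---|---|---|---|
| 2 | (1) | $5.70\times10^4$ | $5.80\times10^5$ | $2.82\times10^6$ |
| 2 | Theorem 3 | $1.43\times10^4$ | $9.18\times10^4$ | $3.54\times10^5$ |
| 10 | (1) | $1.35\times10^8$ | $1.56\times10^9$ | $7.95\times10^9$ |
| 10 | Theorem 3 | $7.15\times10^4$ | $4.59\times10^5$ | $1.77\times10^6$ |

Our main upper bound remains effective when $B$ is far larger than $q$.

**Theorem 4** (Complexity under the balanced rule). *For every integer $r\ge2$, with $\rho=\lfloor B^{1/r}\rfloor+1$,*

$$N_h\le(r-1)^h\,B^{2r}\binom{h+\rho}{\rho}^{r+1}.$$

*Consequently,*

$$\Gamma\le C\,B^{3\sqrt B+8}\sum_{h=1}^{B}\binom qh\qquad\text{and}\qquad\Gamma\le qC\,B^{2r}\binom{q+\rho}{\rho}^{r+1}r^{q-1}.$$

*For fixed $r$ and $B=o(q^r)$, this gives $\Gamma\le C\,r^{q+o(q)}$, uniformly in $C,K,n,\lambda$.*

No analysis could prove this for the original rule.

**Proposition 5** (The rule matters). *Fix $C\ge2$. There are instances with $B=O(q)$ on which the unrounded algorithm expands at least $(C+1)^{q-O(\log q)}$ branches under the original rule.*

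On these instances the balanced rule needs at most $2^{q+o(q)}$ evaluations. We now turn to arbitrary algorithms.

**Theorem 6** (Lower bounds).

*(a) For $C\ge2$ and $1\le B\le q$, we have $\Gamma^*(q,C,B)\ge\binom qB-BC$.*

*(b) For fixed integers $C\ge r\ge2$ and all $B\ge2(4q)^{r-1}$, we have $\Gamma^*(q,C,B)\ge r^{q-O(\log q)}$. If $C\ge2r+1$, the same bound holds for randomised algorithms with success probability at least $1/2$.*

*(c) If $K-1$ divides $B$ and $1\le B\le q$, every correct deterministic evaluation algorithm needs at least $\lfloor q/B\rfloor^B-BC$ evaluations on some $K$-class instance with $\lfloor\frac{K-1}{K\lambda}\rfloor=B$.*

Part (c) shows that the exponent of $q$ in the problem-independent bound is also optimal.

**Corollary 7** (Optimal complexity). *Fix $C\ge2$ and let $q\to\infty$. Then*

$$\Gamma^*(q,C,B)=\begin{cases}\binom qB^{1+o(1)}&\text{if }1\le B\le q/2,\\ 2^{q+o(q)}&\text{if }q/2\le B=o(q^2),\\ \min\{C,r\}^{q+o(q)}&\text{if }2(4q)^{r-1}\le B=o(q^r),\text{ for a fixed integer }r\ge3.\end{cases}$$

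*Balanced BRANCHES attains the first two rates, and the third whenever $r\le C$.*

## 6 CONCLUSION, LIMITATIONS AND FUTURE WORK

A single scheduling rule gives BRANCHES the optimal exponential rate over a wide range of budgets. The rate inside the windows $B=\Theta(q^r)$, $r\ge2$, remains open.

Our lower bounds concern branch evaluations and use very large datasets. They are not time lower bounds for algorithms that read examples directly. By Theorem 3, bases above 2 arise for fixed $C$ only when $\lambda$ is exponentially small in $q$. For moderate penalties, that theorem already provides most of the gain. Finally, we have run no experiments, and the practical effect of the balanced rule remains to be measured.

## A TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $q,\ C,\ K,\ n$ | Numbers of features, categories, classes and examples |
| $e(l)$ | Cost of $l$ as a leaf |
| $c(l),\ L(l)$ | Optimal cost at $l$, and its current estimate |
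| $B$ | The budget $\lfloor c(\Omega)\rfloor$ |
| $N_h$ | Largest number of expanded branches on one set of $h$ features |
| $\Gamma,\ \Gamma^*$ | Evaluations of BRANCHES, and of the best evaluation algorithm |
| $\langle f,g\rangle$ | $\sum_{X\in\mathcal X}f(X)g(X)$ |

## B PROOFS

### B.1 COSTS AND ESTIMATES

**Proof of Proposition 1.** Take an optimal sub-DT rooted in $l$. Replace each split on a feature fixed by $l'$ with the subtree of the child that agrees with $l'$. Then add the clauses of $l'$ to all remaining nodes. The number of splits does not increase, and the new leaves lie in distinct old leaves. Finally, $e$ is monotone under inclusion, because $\lambda n\,e(w)$ is the minimum over $k$ of the number of examples in $w$ outside class $k$. ∎

**Proof of Proposition 2.** We use induction on the number of unused features. An unexpanded complete branch has $c=e=L$, and an unexpanded incomplete one has $c\ge1=L$.

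An expanded branch has $e>1$, hence $L\ge1$. Comparing (2) with (3) gives $L\le c$. If the branch is complete, $L$ is the cost of an actual sub-DT, so $L=c$. Each iteration expands a new branch, so the algorithm terminates. The choices witnessing completeness then form an optimal DT.

The same induction shows that estimates never decrease and that complete branches stay complete. Indeed, the value of a choice witnessing completeness is frozen, while the other values can only grow.

In the rounded variant, an incomplete branch has $L\in\{1,\dots,B\}$ by Proposition 1. Each expanded branch thus changes value or label at most $B$ times. We propagate changes in order of decreasing depth. Each change requires recomputing (3) at no more than $q$ parents, at cost $O(qC)$ each. Selection costs $O(qC)$ when minimising splits are stored. ∎

### B.2 UPPER BOUNDS

For an integer $t\ge1$, call a branch *$t$-heavy* if $c(l)\ge t$. This depends only on the instance, not on the state of the search.

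**Lemma 8.** *Let $\Omega=l_0,\dots,l_h$ be a selection path, and let $b_u=\lfloor L(l_u)\rfloor$ at the time of selection. Let $j_u(t)$ be the number of $t$-heavy siblings of $l_u$ for the split taken at $l_{u-1}$. Then $B\ge b_0>\dots>b_h=1$, each $l_u$ is $b_u$-heavy, and*

$$b_{u-1}\ge1+b_u+t\,j_u(t)\qquad(1\le u\le h). \tag{5}$$

*Inequality (5) holds for $t=1$ under any rule, and for all integers $1\le t\le b_u$ under the balanced rule.*

*Proof.* The selected split attains (3). With or without rounding, this gives

$$b_{u-1}\ge1+b_u+\sum_{w\text{ sibling of }l_u}\lfloor L(w)\rfloor .$$

By Proposition 2, a 1-heavy sibling has $L(w)\ge1$.

Now assume the balanced rule, and let $w$ be a $t$-heavy sibling with $t\le b_u$. If $w$ is complete, then $L(w)=c(w)\ge t$. Otherwise the rule gives $L(w)\ge L(l_u)\ge t$. This proves (5). The other claims follow from $L\le c$ and from $l_h$ being unexpanded and incomplete. ∎

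**Lemma 9.** *Fix a branch $v$, a set $F$ of features unused by $v$, and integers $t\ge1$, $j\ge0$. Consider the paths from $v$ that split on exactly the features of $F$, in any order, and have at most $j$ $t$-heavy siblings in total. At most $\binom{|F|+j}{j}$ $t$-heavy branches are endpoints of such paths.*

*Proof.* Identify these endpoints with vectors $x\in\{1,\dots,C\}^F$, and fix one admissible path for each. Define the real polynomial

$$p_x(Z)=\prod_{(i,a)}(Z_i-a).$$

The product ranges over the $t$-heavy siblings along the path, where $X^{(i)}=a$ is the clause that creates the sibling. The degree is at most $j$. Since $a\ne x_i$ in every factor, $p_x(x)\neq0$.

Let $y\ne x$ be another such endpoint. Let $i$ be the first feature on the path of $x$ with $y_i\ne x_i$. Every clause of the sibling created by $X^{(i)}=y_i$ is a clause of $y$. By Proposition 1 that sibling is $t$-heavy, so $p_x(y)=0$.

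The polynomials $p_x$ are therefore linearly independent. They lie in the space of polynomials of degree at most $j$ in $|F|$ variables, which has dimension $\binom{|F|+j}{j}$. ∎

**Proof of Theorem 3.** Sum (5) with $t=1$ along the selection path of an expanded branch of depth $h$. This gives $\sum_uj_u(1)\le B-1-h$. Hence $h\le\kappa$, and Lemma 9 yields $N_h\le\binom{B-1}{h}$.

There are $C^h$ branches on a given set of $h$ features, and they are disjoint. Each expanded one has $e>1$, so it contains more than $\lambda n$ examples. Thus $N_h\le\min\{C^h,1/\lambda\}$.

By (4) and Vandermonde's identity,

$$\Gamma\le qC\sum_h\binom{q-1}{h}\binom{B-1}{h}=qC\binom{q+B-2}{B-1}.$$

If $B^2\le q$, the ratio of the right side to $CB\binom qB$ is

$$\prod_{i=1}^{B-1}\Big(1+\frac{B-1}{q-i}\Big)\le\exp\frac{(B-1)^2}{q-B+1}<3.\qquad∎$$

**Proof of Theorem 4.** Fix a set $F$ of $h\le B-1$ features. For each expanded branch on $F$, consider the path that selected it. Say that step $u\ge1$ has *scale* $s$ if $\rho^s\le b_u<\rho^{s+1}$. Since $B<\rho^r$, scales lie in $\{0,\dots,r-1\}$. Since $b_u$ decreases, the steps of each scale are consecutive, and scales appear in decreasing order.

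Let $F_s$ be the set of features split at steps of scale $s$. The $b_u$ are distinct positive integers, so $|F_0|<\rho$. The number of possible tuples $(F_0,\dots,F_{r-1})$ is therefore at most

$$(r-1)^h\sum_{i<\rho}\binom hi\le(r-1)^h\binom{h+\rho}{\rho}. \tag{6}$$

Fix the tuple. Consider a scale $s$ with $F_s\ne\emptyset$, occupying steps $u,\dots,u'$, and put $t=\rho^s$. Given $l_{u-1}$, we count the possibilities for $l_{u'}$.

*First step.* There are at most $h\le B$ choices of feature. By (5), any split that occurs here has at most $B$ $t$-heavy children, and $l_u$ is one of them. So there are at most $B^2$ choices of $l_u$.

*Remaining steps.* Summing (5) gives

$$t\sum_{u<a\le u'}j_a(t)\le b_u-b_{u'}<\rho t .$$

Thus the path from $l_u$ to $l_{u'}$ has fewer than $\rho$ $t$-heavy siblings. Its feature set is determined and its endpoint is $t$-heavy. Lemma 9 leaves at most $\binom{h+\rho}{\rho}$ choices of $l_{u'}$.

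Multiplying over at most $r$ scales, and by (6), proves the bound on $N_h$.

For $r=2$, the inequality $\binom{h+\rho}{\rho}\le(h+1)^\rho\le B^\rho$ gives $N_h\le B^{3\sqrt B+7}$. Together with $(q-h)\binom qh\le B\binom q{h+1}$ and (4), this proves the first bound on $\Gamma$. The second follows from $\sum_h(q-h)\binom qh(r-1)^h=qr^{q-1}$. Finally, $B=o(q^r)$ implies $\rho=o(q)$, hence $\binom{q+\rho}{\rho}=2^{o(q)}$. ∎

### B.3 THE ORIGINAL RULE

We use the following consequence of Stirling's formula twice. For fixed $a$, a multinomial coefficient of order $p$ whose $a$ parts are all $p/a+O(1)$ is at least $a^p/p^{O(1)}$.

**Proof of Proposition 5.** Take $g=\lceil\log_2(Cq+3)\rceil$ *bits*, meaning features on which only two categories occur, and $p=q-g$ *main* features. Put

$$m=\lfloor p/(C+1)\rfloor,\qquad m_a=m+a\ \ (1\le a<C),\qquad m_C=p-\sum_{a<C}m_a=2m+O(1).$$

For large $q$ we have $m_1<\dots<m_C$.

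The dataset pairs every main string having exactly $m_a$ occurrences of each category $a$ with every setting of the bits. The class is determined by the parity of the bits. Let $\lambda=1/(2^gn)$, so that one error costs $2^g$. Computing the parity takes exactly $2^g-1$ splits, even over a single main string. Hence every nonempty branch using only main features has $c=B=2^g-1$, and $Cq+2\le B=O(q)$.

Call such a branch *ordered* if it uses a category only when every smaller category $a$ is used exactly $m_a$ times. Split an ordered branch on a main feature. The size of the child with category $a$ is proportional to $m_a$ minus the number of uses of $a$ so far. So the unique smallest nonempty child is the unique ordered child.

If Selection takes this split, all its children have $L\le B-1$. The nonempty ones are therefore incomplete, while the empty ones are complete. Since $0\le\lambda L<1/n$, the original rule picks the smallest nonempty child. By induction along selection paths, an unordered branch on main features is never expanded, so its estimate stays at most 1.

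At termination, $L(\Omega)=B$. Suppose an ordered branch of depth $h$ then has $L\ge B-Ch\ge2$. It must be expanded. By (3), each of its ordered children has

$$L\ge B-Ch-1-(C-1)=B-C(h+1).$$

Every ordered branch other than $\Omega$ has an ordered parent, obtained by deleting a clause of its largest category. Thus all ordered branches are expanded.

Count those that use each $a<C$ exactly $m_a$ times and $C$ exactly $m$ times. Their number is a multinomial coefficient with $C+1$ parts, each $p/(C+1)+O(1)$. It is at least $(C+1)^{q-O(\log q)}$. ∎

### B.4 LOWER BOUNDS

A *labelled DT* assigns an arbitrary class to each leaf. Its cost is its number of splits plus its number of errors divided by $\lambda n$, so the minimum cost is still $c(\Omega)$. Let $f_T$ be the indicator of the region where $T$ predicts class 1. The next lemma turns many tied optima into a lower bound.

**Lemma 10.** *Fix a base instance with penalty $\lambda_0$ and budget $B_0\ge1$. The following worst-case bounds hold over instances with the same $q,C,K$, budget $B_0$, and a penalty below and arbitrarily close to $\lambda_0$.*

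*(i) Suppose the functions $f_T$ of the optimal labelled DTs of the base span a space of dimension $\delta$. Then deterministic algorithms need at least $\delta-B_0C$ evaluations.*

*(ii) Suppose $K=2$, the base data use only $A$ categories, and $C\ge2A+1$. Suppose $N$ non-root branches over these categories are leaves of optimal DTs of the base. Then randomised algorithms with success probability at least $1/2$ need at least $N/2-B_0C$ evaluations.*

*Proof.* Let the base have $n_0$ examples, and fix an integer $\mu\ge1$. Consider $\Delta:\mathcal X\to\mathbb Z$ with $|\Delta|\le\mu$ and $\langle\Delta,1\rangle=0$. Form $\mathcal D(\Delta)$ from $M$ copies of the base data by adding, at every $X\in\mathcal X$, $\mu+\Delta(X)$ examples of class 1 and $\mu$ examples of each other class.

The size $n$ does not depend on $\Delta$. Define $\lambda$ by $\lambda n=M\lambda_0n_0$. A labelled DT $T$ then has cost

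$$\mathrm{cost}_{\rm base}(T)+\frac{(K-1)\mu C^q-\langle\Delta,f_T\rangle}{M\lambda_0n_0}.$$

The fraction is nonnegative and tends to 0 uniformly as $M\to\infty$, while $\lambda$ increases to $\lambda_0$. For large $M$, all these instances have budget $B_0$, so their optimal DTs have at most $B_0C$ leaves. The formula also gives the following.

$(*)$ *Suppose $\langle\Delta,f_T\rangle>0$ for some optimal labelled DT $T$ of the base. Then a DT whose leaves are all orthogonal to $\Delta$ is not optimal for $\mathcal D(\Delta)$.*

A branch orthogonal to $\Delta$ has the same counts in $\mathcal D(\Delta)$ as in $\mathcal D(0)$.

(i) There are finitely many sets of branches. Choose $\mu$ so that the orthogonal complement of each set has a basis of integer vectors with entries bounded by $\mu$ in absolute value.

Run the algorithm on $\mathcal D(0)$, and let $E$ consist of the evaluated branches and the output leaves. Suppose $f_T\notin\operatorname{span}E$ for some optimal labelled DT $T$ of the base. Then, after a possible change of sign, some basis vector $\Delta\perp E$ has $\langle\Delta,f_T\rangle>0$. The output leaves sum to 1, so $\langle\Delta,1\rangle=0$. The algorithm gives the same output on $\mathcal D(\Delta)$, and by $(*)$ this output is wrong. Hence $|E|\ge\delta$.

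(ii) Take $\mu=1$, and call the other $C-A$ categories *fresh*. Draw $x$ uniformly from the $N$ branches. Let $F$ be its feature set and $x_i$ its values. Independently, draw uniform fresh categories $z_1,\dots,z_q$. Put

$$\Delta(X)=\pm\prod_{i\in F}\big(\mathbb 1\{X^{(i)}=x_i\}-\mathbb 1\{X^{(i)}=z_i\}\big)\prod_{i\notin F}\mathbb 1\{X^{(i)}=z_i\}.$$

Since $F\neq\emptyset$, we have $\langle\Delta,1\rangle=0$.

Fix a branch $l$, and let $R$ be the set of features it fixes to fresh categories. The sum $\langle\Delta,l\rangle$ factorises over the features. It is nonzero only if $l$ agrees with $z$ on $R$, and $l$ and $x$ have the same clauses outside $R$. At most $(A+1)^{|R|}$ branches $x$ meet the second condition. Hence

$$\Pr[\langle\Delta,l\rangle\ne0]\le\frac1N\Big(\frac{A+1}{C-A}\Big)^{|R|}\le\frac1N. \tag{7}$$

The case $R=\emptyset$ shows that, among branches without fresh categories, only $x$ is not orthogonal to $\Delta$.

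Take an optimal labelled DT $T$ of the base with leaf $x$. Its leaves with a fresh category are empty in the base, so we may give them the class opposite to that of $x$. Among the leaves sharing the class of $x$, only $x$ is then not orthogonal to $\Delta$. As $\langle\Delta,1\rangle=0$, we get $\langle\Delta,f_T\rangle=\pm1$. Choose the sign of $\Delta$ to make this positive.

Now fix the coins of an algorithm that makes at most $\gamma$ evaluations, and run it on $\mathcal D(0)$. Let $E$ consist of the evaluated branches, together with the output leaves if there are at most $B_0C$ of them. If $\Delta\perp E$, the run on $\mathcal D(\Delta)$ is identical, and its output is not optimal, either by its size or by $(*)$. By (7), the success probability over $\Delta$ is at most $(\gamma+B_0C)/N$. Averaging over the coins finishes the proof. ∎

**Proof of Theorem 6(a).** Give class 1 to $(1,\dots,1)$, and class 2 to every point of $\{1,2\}^q$ with exactly $B-1$ ones. Choose $\lambda_0$ so that one error costs $B+1$.

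The leaf containing $(1,\dots,1)$ is error-free only if it fixes at least $B$ features. Conversely, splitting on any $B$ features along category 1 gives an error-free DT. So the optimal cost is $B$, and each product $\prod_{i\in F}\mathbb 1\{X^{(i)}=1\}$ with $|F|=B$ is $f_T$ for an optimal $T$. These products are linearly independent, and Lemma 10(i) applies. ∎

**Proof of Theorem 6(b).** For $r=2$, apply Lemma 10 to the preceding base instance with budget $\lfloor q/2\rfloor$. From now on let $r\ge3$ and $d=r-1$, let $q$ be large, and rename the categories $0,\dots,C-1$.

*The base instance.* Put

$$\beta=\lceil\log_2q\rceil+1,\qquad p=q-d^2\beta-d,\qquad m=\lfloor p/r\rfloor\ge1.$$

Then $2d(m+1)<2q\le2^\beta<4q$. There are $p$ main features. The other $d^2\beta+d$ features are bits, with values in $\{0,1\}$. They form disjoint blocks $P_s$ of size $s\beta$ for $1\le s\le d$, and $W_s$ of size $s\beta+1$ for $0\le s<d$.

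For $0\le s\le d$, a *pattern of level $s$* is a vector in $\{s,\dots,d\}^p$ in which each of $s+1,\dots,d$ occurs exactly $m$ times. The value $s$ then occurs at least $(s+1)m$ times, so the level is the smallest entry. The blocks *valid* at level $s$ are $W_s,\dots,W_{d-1}$, together with $P_s$ if $s\ge1$.

For every pattern, every $y\in\{0,1\}$, and every setting of the bits in which all valid blocks have parity $y$, include one example of class $y+1$. Choose $\lambda_0$ so that one error costs $2^{d\beta+1}$. Since the blocks are disjoint, the following holds.

$(\dagger)$ *Suppose a branch agrees with a pattern, gives bits only the values 0 and 1, and leaves a free bit in every block valid for that pattern. Then it contains both classes.*

For $1\le s\le d$, an *$s$-gate* is a branch whose clauses are exactly the following:

- $m$ main clauses with value $a$, for each $a\in\{s+1,\dots,d\}$;
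- one main clause with value $s$ if $s<d$, and none if $s=d$;
- any number of clauses setting bits of $P_{s+1},\dots,P_d$ to 0 or 1.

Thus $\Omega$ is the $d$-gate. A pattern agreeing with an $s$-gate has level at most $s$, and the gate already fixes all its entries above $s$. Exactly one such pattern has level $s$.

*Step 1: every $s$-gate has an error-free sub-DT with fewer than $2^{s\beta+1}-1$ splits.*

Split on unused main features, following category $s$, until $m+1$ main features are fixed to $s$. Siblings with a category above $s$ are empty. Each split has $s$ siblings with a category below $s$. These contain only levels at most $s-1$, so the complete tree on $W_{s-1}$ classifies them. The last branch contains only level $s$, so the complete tree on $P_s$ classifies it. The number of splits is at most

$$(m+1)\big(1+s(2^{(s-1)\beta+1}-1)\big)+2^{s\beta}-1\le2d(m+1)2^{(s-1)\beta}+2^{s\beta}-1<2^{s\beta+1}-1.$$

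Taking $s=d$ shows that optimal DTs are error-free and that $1\le B_0<2(4q)^d$.

*Step 2: if an $s$-gate $v$ is a node of an optimal DT $T$, then $T$ splits on a main feature at a node $v'$ of the following form. The main clauses of $v'$ assign each of $s,\dots,d$ to exactly $m$ features, and nothing else. Its other clauses set bits of $P_s,\dots,P_d$ to 0 or 1.*

By optimality and Step 1, the subtree at $v$ has fewer than $2^{s\beta+1}-1$ splits. Let $\xi$ be the level-$s$ pattern agreeing with $v$. In this subtree, follow $\xi$ at every main split, and keep the children 0 and 1 at every bit split. The result is a binary tree with fewer than $2^{s\beta+1}-1$ internal nodes, so it has a leaf of depth at most $s\beta$. The corresponding leaf $w$ of $T$ agrees with $\xi$ and fixes at most $s\beta$ bits beyond those fixed by $v$.

Since $w$ is error-free, $(\dagger)$ forces it to fix a whole block valid at level $s$. The gate $v$ touches no such block, and all of them except $P_s$ have more than $s\beta$ bits. So the new bits are exactly those of $P_s$.

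In particular, $w$ touches no block valid at level $s-1$. By $(\dagger)$, it agrees with no pattern of that level. It must then fix at least $m+1$ main features to $s$. Otherwise we could keep $m$ of the entries $s$ of $\xi$, including all those fixed by $w$, and lower the others to $s-1$. This would give a pattern of level $s-1$ agreeing with $w$.

Every main clause added between $v$ and $w$ has value $s$. Let $v'$ be the node on this path whose split raises the number of main clauses with value $s$ from $m$ to $m+1$. It has the required form.

*Step 3: counting optimal leaves.*

If $s\ge2$, the child of $v'$ with category $s-1$ is an $(s-1)$-gate. Starting from $\Omega$, we can therefore apply Step 2 for $s=d,\dots,1$.

For $s=1$, let $x$ be the child of $v'$ with category $d$. It fixes $m+1$ main features to $d$, and $m$ main features to each of $1,\dots,d-1$. Only the constant pattern has more than $m$ entries equal to $d$, and $d\ge2$. So $x$ is empty, and by optimality it is a leaf of $T$.

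The dataset is invariant under permutations of the main features. Every image of $x$ under such a permutation is thus an empty leaf of an optimal DT. The number of images is

$$N=\frac{p!}{(m+1)!\;(m!)^{d-1}\,(p-dm-1)!}\ge r^{q-O(\log q)}.$$

An empty leaf can take either label, so each image is a difference of two functions $f_T$ with $T$ optimal. The images are linearly independent. Indeed, they share their bit clauses, and their main parts are distinct tensor products of the independent functions $1,\mathbb 1\{\cdot=1\},\dots,\mathbb 1\{\cdot=d\}$. Hence $\delta\ge N$.

Since $B_0C$ is polynomial in $q$, Lemma 10(i) gives the deterministic bound. Lemma 10(ii) with $A=r$ gives the randomised one. ∎

**Proof of Theorem 6(c).** Write $B=(K-1)g$, and partition the features into $B$ groups of size at least $\lfloor q/B\rfloor$. For each group, take the point equal to 2 on that group and to 1 elsewhere. Give each of the classes $2,\dots,K$ to $g$ of these points. Add $g$ copies of $(1,\dots,1)$ with class 1. Let $\lambda_0=1/(Kg)$, so that one error costs 1.

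In a DT with $S$ splits, the leaf containing $(1,\dots,1)$ retains at least $Kg-S$ examples, with at most $g$ in any class. The DT thus makes at least $B-S$ errors and costs at least $B$. Splitting along category 1 on one feature from each group attains this cost. This gives at least $\lfloor q/B\rfloor^B$ linearly independent functions $f_T$.

Apply Lemma 10(i). Since $\frac{K-1}{K\lambda_0}=B$, a penalty $\lambda$ just below $\lambda_0$ has $\lfloor\frac{K-1}{K\lambda}\rfloor=B$. ∎

**Proof of Corollary 7.** For $B\le q/2$, Theorems 4 and 6(a) give

$$\binom qB-BC\le\Gamma^*\le1+C\,B^{3\sqrt B+9}\binom qB,$$

where the 1 accounts for evaluating the root. As $\binom qB\ge\max\{q,2^B\}$, both sides are $\binom qB^{1+o(1)}$.

The second case follows from Theorem 4 with $r=2$, Theorem 6(a) with budget $\lfloor q/2\rfloor$, and the monotonicity of $\Gamma^*$ in $B$.

In the third case, the lower bound is Theorem 6(b) with $\min\{C,r\}$ in place of $r$. Theorem 4 gives the upper bound $r^{q+o(q)}$. Evaluating all branches of depth $q$ reveals the whole dataset, which gives the upper bound $C^q$. ∎
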